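# The Exact Range-of-Skill Algorithm Can Take Exponentially Many Iterations, Even Without Ties

Claude

*Autonomous unpublished manuscript*

## Abstract

The Range-of-Skill algorithm of Zinkevich, Bowling and Burch finds an ε-equilibrium of a symmetric zero-sum game in at most ROS_ε iterations. This parameter is known to be very large in many games, but that leaves open whether the algorithm is slow. We show that, with exact generalized best responses, it can be. We construct n×n matrix games on which it needs $2^{\Omega(n^{1/3})}$ iterations to reach accuracy 1/n. For every fixed ε<1, we construct game trees of size polynomial in k on which it needs $2^k$ iterations. Payoffs lie in [−1,1] and have polynomially many bits. The bounds hold from every pure initial strategy, and every response that they count is unique. We also determine the worst-case exponent for games that offer at most m strategies once all chance outcomes are fixed: for fixed ε, the number of iterations is $m^{1/\epsilon+o(1)}$.

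## Introduction

If a game has a great many levels of skill, must a player who is learning it pass through all of them? One would hope not. A player who always adopts the best answer to everything seen so far ought to skip most levels.

Zinkevich, Bowling and Burch (2007) studied such a player. Their Range-of-Skill algorithm keeps a list of mixed strategies, and repeatedly appends the strategy whose worst payoff against the list is largest. They used it to approximately solve a four-round abstraction of Texas Hold'em. They bounded its number of iterations by the *range of skill*, the length of the longest list in which every strategy beats all earlier ones by more than ε.

Hansen, Miltersen and Sørensen (2008) then showed that the range of skill of a balanced game tree is almost exponential in its size, and that it exceeds 100,000 for Tic-Tac-Toe. This limits the analysis, but a long list need not be one that the algorithm generates. McAleer and colleagues (2022) note that the algorithm performs well in practice although its known guarantees are exponential. Zhang and Sandholm (2024) proved exponential lower bounds for the related double oracle algorithm (McMahan, Gordon, & Blum 2003). Their examples have exponentially many pure strategies, and those that are game trees need adversarial tie-breaking. We know of no earlier superpolynomial lower bound for the Range-of-Skill algorithm on matrix games or game trees.

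In this paper we force the algorithm to count. All of our lower bounds concern exact responses and payoffs in [−1,1]. They hold from every pure start and involve no tie-breaking.

- On n×n matrix games the algorithm can need $2^{\Omega(n^{1/3})}$ iterations for ε=1/n. For small fixed ε and large n, it can need $n^{\Omega(1/\sqrt\epsilon)}$. Double oracle solves every such game exactly in O(n) iterations.
- For every fixed ε<1, it can need $2^k$ iterations on game trees with $k^{O(1)}$ nodes.
- Suppose that fixing all chance outcomes leaves a player at most m distinct strategies. We prove that the range of skill is at most $e(25m)^{1/\epsilon}$. For fixed ε and γ>0 and large m, the algorithm can need $m^{1/\epsilon-\gamma}$ iterations on such games with O(m²) nodes.

Thus the original iteration bound cannot be lowered to any fixed smaller power of the range of skill, even on small games without ties.

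The difficulty is that the algorithm optimizes over all mixed strategies, so a game of polynomial size must dictate exponentially many exact optima. Our games first make the algorithm generate a sequence of *referees*. Once in the list, each referee acts as a linear constraint on every later response. Together they make a response encode a number and evaluate a circuit on it. The strategies generated so far rule out the numbers already used, and a very small cost makes the next number the only optimum.

## Foundations

A **symmetric game** consists of a finite set S and a function $u:S\times S\to[-1,1]$ with $u(s,s')=-u(s',s)$, extended bilinearly to mixed strategies. A list $\sigma_1,\dots,\sigma_N$ is **ε-ranked** if $u(\sigma_i,\sigma_j)>\epsilon$ whenever i>j. The maximum length of such a list is $ROS_\epsilon(G)$.

**Algorithm 1: (Range-of-Skill, exact responses)** (Zinkevich, Bowling, & Burch 2007)

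1. Start with a strategy $\sigma_0$.
2. In iteration t=1,2,…, append a **generalized best response**, that is, a maximizer $\sigma_t$ in
$$v_t=\max_\sigma\min_{j<t}u(\sigma,\sigma_j).$$
3. On stopping, return a mixture τ of the list that minimizes $\max_\sigma u(\sigma,\tau)$.

By the minimax theorem, the mixture returned after t−1 iterations forms an ε-equilibrium with itself exactly when $v_t\le\epsilon$. The values $v_t$ do not increase. Hence $v_t>\epsilon$ implies that $\sigma_0,\dots,\sigma_t$ is ε-ranked, which gives the original bound of $ROS_\epsilon(G)$ iterations.

**Definition 1** *A game **ε-forces T iterations** if, from every pure start, each of the first T iterations has $v_t>\epsilon$ and a unique generalized best response.*

Our game trees have chance moves, imperfect information and perfect recall. In a tree we identify strategies with the same realization plan (Koller, Megiddo, & von Stengel 1994). All numbers in the games we construct are rational, with bit length polynomial in the size of the game.

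**Definition 2** *A game has **width** at most m if u is a weighted average of functions $u_\omega:S\times S\to[-1,1]$, each with at most m distinct rows.*

An n×n game has width at most n. In a card game, ω can be the deal. The width is then at most the number of ways to play one deal, however many deals there are.

## The Construction

We first build a counter out of linear programs, and then a game in which the algorithm must run that counter.

### Words and duels

Fix k≥1 and B≥2, and write ⊤ for B+1. A **word** is a string $x\in\{1,\dots,B,\top\}^k$ in which $x_1\ne\top$ and every symbol after a ⊤ is ⊤. Its length len(x) is the number of symbols other than ⊤. There are at least $B^k$ words, and we order them lexicographically.

A word y of length i **guards** z if $z_{<i}=y_{<i}$ and $z_i=y_i+1$. Thus z has a guard of length i whenever $z_{<i}$ contains no ⊤ and $z_i>1$.

Consider a circuit with inputs $[x_i=d]$ and with constant-1, NOT and binary AND gates. Let ℓ be its number of nodes, including inputs, and let $g(x)\in\{0,1\}^\ell$ list their values on x. We write $g_{i,d}$ for the input coordinates. We use the standard linear relaxation of a circuit (see Valiant 1982). Define $P(\alpha)\subseteq\mathbf R^\ell$ by the following O(ℓ) constraints:

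- $0\le g_v\le\alpha$ at every node v;
- $\sum_d g_{i,d}=\alpha$, $\;g_{1,\top}=0$, and $g_{i,\top}\le g_{i+1,\top}$;
- $g_v=\alpha$ at a constant gate, and $g_v=\alpha-g_a$ if v is the negation of a;
- $g_a+g_b-\alpha\le g_v\le\min(g_a,g_b)$ if v is the AND of a and b.

We regard an equation as two inequalities and write P=P(1). Two facts about points of P follow directly. A node has its correct Boolean value if all inputs feeding it are Boolean. An AND gate equals the product of its arguments if one of them is Boolean.

**Definition 3** *A **duel** consists of such a circuit, disjoint sets A and D of attack and defence nodes, a nonnegative rational matrix $F\in\mathbf R^{A\times D}$, and rationals θ∈(0,1) and θ′∈[θ,2θ]. Write*
$$f(g,y)=\sum_{a\in A,\,b\in D}F_{ab}\,g_a\,g_b(y),\qquad f(x,y)=f(g(x),y).$$
*We require:*

*(D1) If x>y, then $f(x,y)-2f(y,x)\ge\theta$.*

*(D2) If len(y)=i and the inputs of g∈P before position i encode $y_{<i}$, then*
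$$f(g,y)=\theta\,g_{i,y_i+1}+\theta'\sum_{d>y_i+1}g_{i,d}.$$

For a word z, let $P_z$ be the set of g∈P with f(g,y)≥θ for every guard y of z. By (D1), it contains g(z).

**Lemma 1** *For every duel there are a linear function c with nonnegative coefficients and a number K≥1, both of polynomial bit length, such that the following hold for every word z.*

1. *The unique minimizer of c on $P_z$ is g(z).*
2. *If g violates each inequality of $P_z$ by at most ξ, then $c(g)\ge c(g(z))-K\xi$.*

**Proof:** Let $c_i(g)=\sum_d2^dg_{i,d}$. Suppose that $g\in P_z$ encodes $z_{<i}$ before position i. We claim that $c_i(g)\ge2^{z_i}$, with equality only if $g_{i,z_i}=1$.

This is clear if $z_i=1$. If $z_{i-1}=\top$, it follows from the constraints. Otherwise z has a guard of length i. Let $p_-,p_0,p_+$ be the total weights $g_{i,d}$ on digits below, equal to and above $z_i$. By (D2), $p_0+2p_+\ge1$. Hence
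$$c_i(g)\ge2p_-+2^{z_i}(p_0+2p_+)\ge2^{z_i}.$$
Equality requires $p_-=0$ and then $p_+=0$, which proves the claim.

Boolean inputs determine all the gates. So $(c_1,\dots,c_k)$ is lexicographically smaller at g(z) than at any other point of $P_z$.

By Cramer's rule, the coordinates of each vertex of $P_z$ have a common denominator at most Λ, where Λ has polynomial bit length and does not depend on z. At a vertex other than g(z), the first $c_i$ that differs is therefore larger by at least 1/Λ. All $c_j$ lie in $[0,2^{B+1}]$ on P. Thus $c=\sum_i(2^{B+3}\Lambda)^{-i}c_i$ satisfies part 1.

For part 2, sum the inequalities using a basic optimal dual solution as multipliers. By Cramer's rule again, the multipliers sum to at most some K of polynomial bit length, uniformly in z. ■

### Hosts and referees

**Definition 4** *A **host** for a duel is a finite set $S_0$ in which each s has coordinates $g(s)\in[0,3\ell]^\ell$ and $q(s)\in[0,3\ell]^D$, extended linearly to mixtures. We require:*

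*(H1) For all $s,s'\in S_0$, the payoff*
$$u(s,s')=\sum_{a,b}F_{ab}\big(g_a(s)q_b(s')-g_a(s')q_b(s)\big)$$
*has absolute value less than 1.*

*(H2) For every word x and α∈[1/2,1], exactly one mixture has $g=\alpha g(x)$ and $q_b=g_b(x)$ for all b∈D.*

The factor α scales the attack but not the defence. It will let each response win exactly the same amount against all of its guards and against the first referee.

Fix a duel, a host and ε<θ. Choose a rational ρ>0 with
$$\rho\le\theta^2/8,\qquad 3\rho\le1-\theta,\qquad \rho<\theta-\epsilon .$$
Put $\eta=\rho/(8\ell^2)$. Choose a rational δ>0 such that $\delta\le\rho\eta/(12K)$ and $\delta c\le\rho/2$ on $[0,3\ell]^\ell$. Define
$$\alpha(g)=1-\delta c(g).$$

The **tests** $\psi_1,\dots,\psi_{M-1}\ge0$ are the inequalities of $P(\alpha(g))$ together with
$$2g_b-q_b\ge0,\qquad1-q_b\ge0,\qquad2(\alpha(g)-g_b)-(1-q_b)\ge0\qquad(b\in D).\tag{1}$$
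Set $\psi_0=\psi_M=0$. Then M=O(ℓ). Each test is affine in (g,q), and has absolute value at most $4\ell^2$ when all coordinates lie in [0,3ℓ].

Add pure strategies $\pi_0,\dots,\pi_M$, the **referees**. Choose equally spaced numbers $\theta+2\rho\ge\beta_1>\dots>\beta_M>\theta+\rho$, and set
$$u(\pi_j,\pi_i)=\beta_j\quad(j>i),\qquad u(s,\pi_j)=\theta\,\alpha(g(s))+\eta\,\psi_j(s)\quad(s\in S_0).\tag{2}$$
The second expression lies in [θ−ρ, θ+ρ] whenever all coordinates lie in [0,3ℓ].

To handle every pure start, take three copies of this game in a cycle. Call $\pi_0$ the **entry** of its copy. Payoffs between copies are as follows.

- Entries tie with each other.
- An entry wins 1 against non-entries of the preceding copy, and ties with non-entries of the following copy.
- A non-entry wins θ+2ρ against non-entries of the preceding copy.

**Lemma 2** *This game ε-forces $B^k$ iterations.*

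**Proof:** If the start is an entry, call its copy *current*. Otherwise the unique best response is the entry of the following copy, since no other pure strategy earns 1. In that case call the following copy current. All later strategies named below earn θ+2ρ against such a start, so it does not affect their worst-case payoffs.

From now on, $S_0$ and $\pi_j$ refer to the current copy. Let
$$\tau_j=(1-\theta/2)\,\pi_0+(\theta/2)\,\pi_j.$$
Strategies of other copies earn at most 0 against $\pi_0$, and so at most θ/2 against $\tau_j$. A referee $\pi_i$ with i≤j earns at most (1−θ/2)(θ+2ρ) against $\tau_j$. By the choice of ρ,
$$u(s,\tau_j)\le\theta-2\rho\quad\text{if }s\text{ is in another copy or }s\in\{\pi_0,\dots,\pi_j\}.\tag{3}$$

*The referees are generated in order.* Suppose the list has reached $\pi_0,\dots,\pi_j$ with j<M. The worst payoff of $\pi_{j+1}$ against the list is $\beta_{j+1}$. By (2) and (3), every other pure strategy earns strictly less than this against $\tau_j$, which is a mixture of the list. So $\pi_{j+1}$ is the unique generalized best response.

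*The words are generated in order.* Put $\alpha_x=1/(1+\delta c(g(x)))$, and let $\sigma_x$ be the mixture given by (H2) for x and $\alpha_x$. Then $\alpha(\alpha_xg(x))=\alpha_x\in[1-\rho/2,1]$, and $\sigma_x$ passes every test.

Suppose that the list consists of the start, all referees, and all $\sigma_y$ with y<z. Put $V=\theta\alpha_z$, so that V≥θ−ρ>ε. The strategy $\sigma_z$ earns at least V against each referee, and exactly V against $\pi_0$. For y<z, (D1) gives
$$u(\sigma_z,\sigma_y)=\alpha_zf(z,y)-\alpha_yf(y,z)\ge\alpha_z\big(f(z,y)-2f(y,z)\big)\ge V.$$
It remains to show that any σ earning at least V against the whole list equals $\sigma_z$.

Let μ be the mass that σ puts outside $S_0$. By (3), that mass earns at most V−ρ against $\tau_M$, so μ<1. Let σ′ be σ conditioned on $S_0$, let (g,q) be its coordinates, and put $\Delta=\alpha(g)-\alpha_z$. Since σ′ earns V+θΔ against $\tau_M$,
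$$(1-\mu)\theta\Delta\ge\mu\rho.$$
Therefore Δ≥0 and μ/(1−μ)≤Δ/ρ. As payoffs are at most 1, σ′ earns at least V−Δ/ρ against every member of the list.

Apply this to the referees, and to $\sigma_y$ for each guard y of z, noting that $u(\sigma',\sigma_y)\le f(g,y)$. We obtain
$$\psi_j(g,q)\ge-\frac{2\Delta}{\rho\eta},\qquad f(g,y)\ge\theta\alpha_z-\frac\Delta\rho.\tag{4}$$
Replacing α(g) by $\alpha_z$ changes each inequality of P(α(g)) by at most Δ. Since $\alpha_z\ge1/2$, the vector $g/\alpha_z$ violates each inequality of $P_z$ by at most 6Δ/(ρη). Lemma 1 now gives
$$\Delta=\delta\alpha_z\big(c(g(z))-c(g/\alpha_z)\big)\le\frac{6\delta K\Delta}{\rho\eta}\le\frac\Delta2.$$

Hence Δ=0 and μ=0. The vector $g/\alpha_z$ lies in $P_z$ and has minimum cost, so $g=\alpha_zg(z)$. By (4), the tests (1) hold exactly, and they force $q_b=g_b(z)$. Thus $\sigma=\sigma_z$ by (H2). ■

## Matrix Games and Game Trees

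We now need small duels. These are essentially randomized protocols for comparing two integers. The idea of building ranked lists from such protocols is due to Hansen, Miltersen and Sørensen (2008). Our additional requirement is that a word and its guard be compared without any error.

### Fingerprints

Fix κ∈(0,1/4] and integers $p\ge6k/\kappa$ and $R\ge(2k\log_2(B+1)+1)/\kappa$. For each **seed** r∈{1,…,R} and position j, take a table $\phi_{r,j}:\{1,\dots,B\}\to\mathbf Z_p$.

The **fingerprint** $h_r(x_{<i})$ is the symbol ⊥ if the prefix contains ⊤. Otherwise it is the pair consisting of $\sum_{j<i}\phi_{r,j}(x_j)$ and the parity of $x_{i-1}$. The empty prefix has fingerprint (0,0). By maintaining running sums, O(kRpB) gates compute all indicators $[h_r(x_{<i})=h]$, each from inputs before position i only.

A pair (j,r) is a **false match** for words x and y if
$$x_{<j}\ne y_{<j},\qquad x_j\ne y_j,\qquad h_r(x_{<j})=h_r(y_{<j}).$$
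Neither prefix can then contain ⊤.

**Lemma 3** *The tables can be chosen so that every two words have fewer than κR false matches. A word and any of its guards have none.*

**Proof:** Choose all table entries independently and uniformly. Fix x≠y. Let $i_0<i_1<\cdots$ be the positions at which they differ and before which neither contains ⊤. A false match at $i_l$ requires l≥1, and requires the table differences at $i_0,\dots,i_{l-1}$ to sum to zero. These partial sums are independent and uniform, over all l and r.

The number of false matches is thus bounded by a binomial variable with mean at most kR/p≤κR/6. By the Chernoff bound, it reaches κR with probability at most $(e/6)^{\kappa R}<2^{-\kappa R}$. A union bound over at most $(B+1)^{2k}$ pairs proves the first claim.

If y guards x and has length i, a false match needs j>i. At j=i+1, either the parities differ or $x_i=\top$. For larger j, the prefix of y contains ⊤. ■

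In particular, two distinct ⊤-free prefixes of the same length less than k have equal fingerprints for fewer than κR seeds. To see this, extend them by different digits.

For layer i and seed r, the **attack message** of x is $(h_r(x_{<i}),x_i)$. The **defence message** of y is $(h_r(y_{<i}),y_i)$ together with the flag [len(y)=i]. We always compute the indicator of the attack message (h,d) as
$$[h_r(x_{<i})=h]\wedge[x_i=d].$$

Fix λ∈[1/2,1]. The **score** of (h,d) against (h′,d′) is zero unless h=h′ and d>d′. In that case it is λ if d=d′+1 and the flag is set, and 1 otherwise. We use two properties of these scores.

**(F1)** Let x>y first differ at i. In layer i, for every seed, x scores λ against y if y guards x, and 1 otherwise. The word y scores against x only at false matches.

**(F2)** Let g and y be as in (D2), and fix a seed. Weight each attack message by the value that g gives its indicator. The total score against y is then zero in every layer other than i. In layer i it is
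$$\lambda g_{i,y_i+1}+\sum_{d>y_i+1}g_{i,d}.$$

Property (F1) is immediate from the definitions. For (F2), the messages before layer i are Boolean and agree with those of y. In layer i the fingerprint indicators are Boolean, so the AND gates are exact. After layer i the digit of y is ⊤, which nothing beats.

### Matrix games

Suppose that on every word at most L≤ℓ attack nodes and at most L defence nodes equal 1, and that $F_{ab}\le1/(10L^2)$. Then the duel has the following host.

There is one idle strategy with all coordinates zero. For each coordinate there is one strategy in which only that coordinate is nonzero. Its value is 3L for an attack node or a q-coordinate, and 3ℓ for any other node.

Payoffs are at most 9/10 in absolute value, which gives (H1). The coordinates of a mixture determine its probabilities. In (H2), each of the three kinds of coordinate uses mass at most 1/3, and the idle strategy takes the rest. The game of Lemma 2 therefore has O(ℓ) pure strategies.

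**Theorem 1** *(a) For all large n, some symmetric matrix game with at most n pure strategies (1/n)-forces $2^{\Omega(n^{1/3})}$ iterations.*

*(b) For every ε∈(0,1/40] and all $n\ge n_0(\epsilon)$, some symmetric matrix game with at most n pure strategies ε-forces at least $n^{1/(40\sqrt\epsilon)}$ iterations.*

**Proof:** In both parts let κ=1/4, λ=1/2 and p=24k.

(a) Take B=2 and R=17k. Use one attack node for each layer, seed and attack message, and likewise for defence. Then L=kR. Let $F_{ab}$ be the score divided by $10L^2$ if a and b have the same layer and seed, and zero otherwise.

Put $\theta=\lambda R/(10L^2)$ and θ′=2θ. Property (F2) gives (D2). For (D1), let x>y. By (F1) and Lemma 3, the quantity $10L^2(f(x,y)-2f(y,x))$ is at least λR if y guards x, and at least R−2κR=λR otherwise.

We have $\ell=O(k^3)$ and $\theta=1/(340k^3)$. Choose $k=\Theta(n^{1/3})$ small enough that the game has at most n strategies and θ≥2/n, and apply Lemma 2.

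(b) Take $k=\lfloor(40\epsilon)^{-1/2}\rfloor$ and $B=\lfloor\sqrt n\rfloor$. Let R be the least admissible perfect square, and arrange the seeds in a square grid. We use the row-and-column method from simultaneous equality testing (Ambainis 1996; Babai & Kimmel 1997).

An attack node specifies a layer, a row, the fingerprints for all seeds in that row, and a digit. It is computed as the AND of the fingerprint conditions and the digit input. A defence node does the same for a column, and includes the flag. Now $L=k\sqrt R$. For nodes in the same layer, $F_{ab}$ is the score at their common seed divided by $10L^2$. Other entries are zero.

Each seed belongs to exactly one row and column pair. So the verification in (a) applies, with
$$\theta=\frac{\lambda R}{10L^2}=\frac1{20k^2}\ge2\epsilon.$$
For fixed k we have R=O(log B), and hence $\ell\le B\cdot2^{O(\sqrt{\log B})}$. For large n the game has at most n strategies, and $B^k\ge n^{k/3}\ge n^{1/(40\sqrt\epsilon)}$. ■

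### Game trees

A **protocol** is a perfect-recall tree for an attacker and a defender. It begins with a public chance move. Both players move before any leaf, and each leaf has a score in [0,1).

Suppose that every word prescribes a pure strategy for each role. Use one attack node for each nonempty attacker sequence, indicating whether the word's strategy makes all moves in that sequence. Define defence nodes likewise, and let F be the sequence-form score matrix. If this is a duel, it has the following host.

A fair coin assigns the roles. The attacker may forfeit at once, for score zero. Otherwise the protocol is played. The attacker receives twice the score minus one. Each player also has a separate yes-or-no decision for every non-attack node of the circuit, which only referees will ask about.

For a pure strategy, g records the attack sequences and these answers, and q records the defence sequences. Averaging over the coin gives the payoff in (H1). For (H2), forfeit with probability 1−α, otherwise attack as x does, always defend as x does, and answer yes at node v with probability $\alpha g_v(x)$. The coordinates determine the realization plan, so this strategy is unique.

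The entire game of Lemma 2 is now a small tree. Each player first secretly chooses a copy, and either a referee or the host. Two hosts in the same copy play as above.

When a host meets a referee of the same copy, chance selects one of the ℓ′≤2ℓ coordinates uniformly and measures it. It does so either by asking the relevant question, or by acting as coin, seed and opponent and leading the player along the relevant sequence. In the latter case it uses the information sets of the real protocol, and stops if the player deviates.

The payoff is the affine function in (2), evaluated at the vector with ℓ′ times the observed bit in the selected coordinate and zeros elsewhere. This has the required expectation and lies in [θ−ρ, θ+ρ]. All other meetings end immediately. The tree has perfect recall. Beyond a constant number of copies of the protocol, its number of nodes is O(ℓ²) times the depth of the protocol.

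We use one external result. For every fixed κ>0, two O(k)-bit integers can be compared with error probability at most κ by a public-coin protocol that exchanges O(log k) bits, each computable in polynomial time (Nisan 1993, using the noisy search of Feige et al. 1994). By the sampling argument of Newman (1991), the coins can be a uniform choice among O(k) fixed strings.

**Theorem 2** *For every fixed ε∈(0,1) and all k≥2, some symmetric game tree with $k^{O(1)}$ nodes ε-forces $2^k$ iterations. The exponent may depend on ε.*

**Proof:** Take B=2. Choose a rational κ≤1/18 such that, with λ=1−9κ, we have θ:=(1−κ)λ>ε. Take p,R=O(k). Chance announces a uniform seed r and coins for Nisan's protocol. An attacker x and a defender y proceed as follows.

1. The defender announces i=len(y) and $(h_r(y_{<i}),y_i)$. The attacker replies with $(h_r(x_{<i}),x_i)$. If the fingerprints agree, stop and award the score of these messages with the flag set.
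2. The attacker announces j=len(x) and $(h_r(x_{<j}),x_j)$. The defender replies with $(h_r(y_{<j}),y_j)$. If the fingerprints agree and $y_j>x_j$, stop with score zero.
3. Run Nisan's protocol. The score is 1 if it declares x>y, and zero otherwise.

Finally, multiply all scores by 1−κ. The tree and its sequence circuit have polynomial size. We compute each longer sequence as the AND of its predecessor and the condition for its last move.

For (D2), the attacker's first reply is described by (F2). Every longer sequence consistent with y begins with a fingerprint different from $h_r(y_{<i})$. Its first node is zero, and hence so is its own node. This gives (D2) with θ′=1−κ.

For (D1), first suppose that y guards x. When x attacks, step 1 always yields θ. When y attacks, a positive score in step 1 would require a false match, and there is none. If step 2 is reached, it always stops with score zero. Thus f(x,y)=θ and f(y,x)=0.

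Now let x>y be any other pair. In either assignment of roles, with probability at least 1−3κ, neither fingerprint comparison confuses distinct prefixes and Nisan's protocol is correct. In this event the larger word scores 1−κ as attacker and the smaller scores zero. For step 1, this uses the fact that a word of length i is the largest word with its first i symbols. Therefore
$$f(x,y)-2f(y,x)\ge(1-\kappa)(1-3\kappa-6\kappa)=\theta.$$
Lemma 2 completes the proof. ■

**Theorem 3** *Fix ε∈(0,1) and γ>0. For all large m, some symmetric game tree of width at most m, with O(m²) nodes, ε-forces at least $m^{1/\epsilon-\gamma}$ iterations.*

**Proof:** Choose integers 1≤w≤k with 1/ε−γ/2<k/w<1/ε. Choose a rational κ≤1/4 such that, with λ=1−2κ, we have $\theta:=\lambda^2w/k>\epsilon$. Choose the least admissible p and R.

Chance announces a uniform seed and a uniformly random set of w layers. In these layers, in increasing order, the players send their messages simultaneously. The flags are not shown to the attacker. If fingerprints and digits both agree, play continues. Otherwise it stops, with λ times the score of the two messages. If all w rounds agree, the score is zero.

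Let x>y. Their first differing layer is selected with probability w/k, and it then decides the outcome. Each false match is selected with probability w/(kR). If y guards x, then f(x,y)≥θ and f(y,x)=0. Otherwise
$$f(x,y)-2f(y,x)\ge\lambda\,\frac wk\,(1-2\kappa)=\theta.$$
This is (D1). A sequence node is the AND of its predecessor and a message indicator. Under the hypothesis of (D2), all sequences ending before layer i are Boolean and agree with y. So (F2) gives (D2) with θ′=θ/λ.

All parameters except B and R=O(log B) are constants, so $\ell=O(B^w\log B)$. The tree has O(ℓ²) nodes.

To bound the width, fix the role coin, the public chance move and the measured coordinate. We may use the same draws wherever they occur in the tree. A player's row is then determined by the initial choice and, for a host, by the forfeit decision, w messages and one measured bit. There are O(ℓ) possibilities.

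We can therefore achieve width at most m and O(m²) nodes with $B=m^{1/w-o(1)}$. Lemma 2 gives $B^k\ge m^{1/\epsilon-\gamma}$ iterations for large m. ■

## Range of Skill: A Matching Upper Bound

Results of Assos and colleagues (2023) imply $ROS_\epsilon\le n^{O(1/\epsilon^2)}$ for n×n games. To match Theorem 3 we need a bound in terms of width, with exponent exactly 1/ε.

We weight pairs of list positions by the Hilbert kernel. Srinivasan and Yehudayoff (2023), following Kwapień and Pełczyński (1970), used this kernel to determine the discrepancy of the greater-than matrix. We combine it with the classical exponential tail estimate for the Hilbert transform of a bounded function (see Zygmund 1959). We include the proof of that estimate because its constant matters.

**Lemma 4** *Let φ:[0,N]→[−1,1] be a step function, and let $H\varphi(x)=\mathrm{p.v.}\int_0^N\frac{\varphi(y)}{x-y}\,dy$. The fraction of x∈[0,N] with $H\varphi(x)\ge t$ is at most $9e^{-t/2}$.*

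**Proof:** On the upper half-plane define $\Phi(\zeta)=\int_0^N\frac{\varphi(y)}{\zeta-y}\,dy$. Then |Im Φ|<π, so $E=\exp(\Phi/2)$ has positive real part. Put $s=e^{t/2}$. The function
$$\mathrm{Re}\,\frac{E}{E+s}=\frac12+\frac{|E|^2-s^2}{2|E+s|^2}$$
is harmonic and takes values in [0,1]. Except at finitely many points, Re Φ has boundary value Hφ. So this function has boundary value at least 1/2 wherever Hφ≥t.

At $\zeta_0=(1+\mathrm i)N/2$, the Poisson kernel is at least 1/(πN) throughout [0,N]. Also
$$|\mathrm{Re}\,\Phi(\zeta_0)|\le\int_0^N\frac{|y-N/2|}{(y-N/2)^2+N^2/4}\,dy=\ln2.$$
The harmonic function is thus at most $|E(\zeta_0)|/s\le\sqrt2/s$ at $\zeta_0$. By the Poisson formula, the fraction in question is at most $2\sqrt2\pi/s<9/s$. ■

**Theorem 4** *For every ε>0, a symmetric game G of width at most m satisfies $ROS_\epsilon(G)\le e\,(25m)^{1/\epsilon}$.*

**Proof:** Given an ε-ranked list of length N, put $\sigma(x)=\sigma_{\lceil x\rceil}$ and
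$$U=\frac1N\int_0^N\mathrm{p.v.}\!\int_0^N\frac{u(\sigma(x),\sigma(y))}{x-y}\,dy\,dx.$$
The integrand is zero if ⌈x⌉=⌈y⌉, and at least ε/|x−y| otherwise. So the inner integral is at least ε(ln x+ln(N−x)), and U≥2ε(ln N−1).

Now replace u by one of the functions $u_\omega$. For each of its at most m distinct rows a, let $\varphi_a(y)=u_\omega(a,\sigma(y))$. The inner integral is a convex combination of the numbers $H\varphi_a(x)$. By Lemma 4 and a union bound, the average over x of their maximum is at most
$$\int_0^\infty\min\big(1,\,9me^{-t/2}\big)\,dt=2\ln(9m)+2\le2\ln(25m).$$
Averaging over ω gives U≤2 ln(25m). Comparing the two bounds on U proves the theorem. ■

For fixed ε∈(0,1), the largest range of skill and the worst-case number of iterations on games of width m are therefore both $m^{1/\epsilon+o(1)}$. In particular, for γ<1 and large m, each game G of Theorem 3 forces at least $ROS_\epsilon(G)^{1-\gamma}$ iterations.

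## Conclusion

With exact responses, the Range-of-Skill algorithm has no iteration bound polynomial in the size of the game and 1/ε, even for matrix games. Neither a tie-breaking rule nor a choice of pure start repairs this. The algorithm can also be exponentially slower than the double oracle algorithm from which it was derived. As a function of width, its original analysis has the correct exponent.

Two questions remain. First, for n×n matrix games at fixed accuracy, our results place the exponent of n between $\Omega(1/\sqrt\epsilon)$ and 1/ε, and do not determine it. Second, our games use exponentially small payoff differences. Exact responses remain legal when approximation is allowed, so the long runs remain possible. However, we prove no lower bound for a method that deliberately chooses among approximate responses, or that prunes its list. An efficient variant of the algorithm would have to use some freedom of this kind.
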